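\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[2]{\lVert #1\rVert_{#2}}
\newcommand{\onorm}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\newcommand{\weaklyto}{\rightharpoonup}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Sharp smallness conditions for the directional differentiability of elliptic
quasi-variational inequalities with increasing obstacle maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The largest admissible Lipschitz constant of the obstacle map is studied for the directional
differentiability of elliptic quasi-variational inequalities (QVIs) with a linear T-monotone
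operator and an increasing, directionally differentiable obstacle map. Let $\gamma$ be the ratio
of the boundedness and coercivity constants. For derivatives in the energy space, the known bound
$1/\gamma$ is shown to be optimal in this class: for any larger bound, in dimension two or higher,
a QVI is constructed whose unique solution is differentiable in $L^2$ but has unbounded difference
quotients in $H^1_0$. For derivatives in $L^2$, the exact threshold is identified for every
operator on an infinite dimensional space. Its worst case over all spaces with T-monotone inner
product equals $1/\gamma$ if and only if $\gamma\le\sqrt2$, and behaves like
$2/\gamma-(3\,\Gamma(3/4)^{8/3}\pi^{-2/3}+o(1))\,\gamma^{-5/3}$ as $\gamma\to\infty$.
\end{abstract}

\section{Introduction}
Quasi-variational inequalities (QVIs) of obstacle type go back to the work of Bensoussan and Lions
on impulse control \cite{BL}. The obstacle in such a problem reacts to the solution, and this
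feedback can destroy uniqueness and stability. Alphonse, Hinterm\"uller and Rautenberg \cite{AHR}
extended Mignot's differentiability theorem \cite{Mignot} from variational inequalities (VIs) to
QVIs with weak feedback. They require the Lipschitz constant $C_\Phi$ of the obstacle map to satisfy
$C_\Phi<1/(1+\gamma)$, where $\gamma$ is the condition number of the elliptic operator. In their
last section they ask whether this hypothesis can be removed by making fuller use of monotonicity,
possibly at the price of taking the derivative in $L^2$. The purpose of this paper is to determine
how much can be gained in that way.

The bound has since been relaxed by Wachsmuth \cite{W20,W22} to
\begin{equation}\label{eq:known}
C_\Phi<\frac1\gamma,\qquad\text{or}\qquad
C_\Phi<\frac{2\sqrt\gamma}{1+\gamma}\quad\text{if the operator is self-adjoint};
\end{equation}
the first condition appeared earlier in a uniqueness result of Nesterov and Scrimali \cite{NS}. To
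our knowledge these are the best smallness conditions available, and they are the ones imposed for
increasing obstacle maps in \cite{AHRW}. Their proofs do not use the order. Wachsmuth also showed
that they are sharp for moving convex sets in general \cite[Theorems 3.6 and 3.7]{W20}. In his
examples the constraint set is a line in $\mathbb R^2$, and the operator for the bound $1/\gamma$ is
a multiple of a rotation, so the case of obstacle constraints with a comparison principle is left
open. A different route is that of Christof and Wachsmuth \cite{CW}, who obtain derivatives in
Lebesgue spaces by assuming concavity in place of smallness. We make no concavity assumption.

We work in the framework of \cite{AHR}. Let $\xi$ be a Radon measure on a locally compact,
$\sigma$-compact space $X$ and put $H:=L^2(X;\xi)$. Let $V\neq\{0\}$ be a Hilbert space, continuously
and densely embedded in $H$, such that $v^+\in V$ and $\norm{v^+}{V}\le\kappa\norm{v}{V}$ for all
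$v\in V$, and such that $V\cap C_c(X)$ is dense in both $V$ and $C_c(X)$. The linear operator
$A\colon V\to V^*$ and its form $a(v,w):=\langle Av,w\rangle$ satisfy
\begin{align*}
a(v,w)&\le C_b\norm{v}{V}\norm{w}{V},\tag{boundedness}\\
a(v,v)&\ge C_a\norm{v}{V}^2,\tag{coercivity}\\
a(v^+,v^-)&\le0,\tag{T-monotonicity}
\end{align*}
and $\gamma:=C_b/C_a$. The obstacle map $\Phi\colon H\to V$ is always increasing. For $f\in V^*$ we
write $\Q(f)$ for the set of solutions of
\begin{equation}\label{eq:QVI}
u\in V,\ u\le\Phi(u):\quad\langle Au-f,u-v\rangle\le0\quad\forall v\in V,\ v\le\Phi(u).
\tag{P\textsubscript{QVI}}
\end{equation}

It turns out that derivatives in $V$ and in $H$ have different thresholds. Three observations lie
behind this.
\begin{itemize}
\item An increasing map is Lipschitz, with the same constant, for a norm which measures a function by
its cheapest majorant. The relevant Lipschitz constant of the obstacle problem is therefore the one
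in this weaker norm. We call it $\beta(A)$.
\item T-monotonicity forces $\beta(A)$ to be at most about $\gamma/2$ when $\gamma$ is large. To see
this we cut the solution of an obstacle problem along multiples of the obstacle.
\item The weaker norm does not see fast oscillations of small amplitude. These can still be amplified
by a factor close to $\gamma$ in each step of the fixed point iteration, which destroys the
derivative in $V$.
\end{itemize}

\subsection{Some definitions and assumptions on the data}
We denote by $H_+$, $V_+$ and $V_+^*$ the cones of non-negative elements, and by $\wedge$ and $\vee$
the pointwise minimum and maximum. Given $u\in\Q(f)$, we shall refer to the following hypotheses.
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item\label{A1} $\Phi\colon V\to V$ is Hadamard directionally differentiable, and $\Phi(0)\ge0$.
\item\label{A2} $\Phi\colon V\to V$ is completely continuous.
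\item\label{A3} $\Phi'(v)\colon V\to V$ is completely continuous for every $v\in V$.
\end{enumerate}
\begin{enumerate}[label=(\textbf{L})]
\item\label{L} $\Phi\colon V\to V$ is Lipschitz with constant $C_\Phi$ on the open ball of radius
$\epsilon\in(0,\infty]$ around $u$.
\end{enumerate}
For $d\in V_+^*$ and $t>0$, the Birkhoff--Tartar theorem provides a smallest element $q(t)$ of
$\Q(f+td)$ above $u$ \cite[\S3]{AHR}. The main theorem of \cite{AHR} says that if $f,d\ge0$, $u\ge0$,
and \ref{A1}--\ref{A3} and \ref{L} hold with $C_\Phi<1/(1+\gamma)$, then $t^{-1}(q(t)-u)$ converges in
$V$ to a solution of
\begin{equation}\label{eq:lin}
\alpha\in\Phi'(u)(\alpha)+\mathcal K^u:\quad
\langle A\alpha-d,\alpha-v\rangle\le0\quad\forall v\in\Phi'(u)(\alpha)+\mathcal K^u .
\end{equation}
Here $\mathcal K^u:=\{v\in V:v\le0\text{ q.e.\ on }\{u=\Phi(u)\},\ \langle Au-f,v\rangle=0\}$ is the
critical cone, and q.e.\ stands for quasi-everywhere. (The further hypothesis (A4) of \cite{AHR}
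follows from \ref{L}.)

For $v\in H$ we set, with $\inf\emptyset=\infty$,
\[
p(v):=\inf\{\norm{w}{V}:w\in V_+,\ w\ge v\},\qquad\onorm{v}:=\max(p(v),p(-v)),
\]
and call $\onorm{\cdot}$ the \emph{order norm}. Functionals of this kind are classical, both as
canonical half-norms on ordered spaces \cite{ACK} and in potential theory \cite{FdP}. So is the
\emph{reduced function} $h=R\psi$ of $\psi\in V$ \cite{MR}, which is the unique solution of
\begin{equation}\label{eq:R}
h\in V,\qquad h\ge\psi,\qquad Ah\ge0,\qquad a(h,h-\psi)=0 .
\end{equation}

\begin{definition}
We set $\beta(A):=\sup\{p(R\psi):\psi\in V_+,\ \norm{\psi}{V}\le1\}$. The inner product of $V$ is
called \emph{T-monotone} if $(v^+,v^-)_V\le0$ for all $v\in V$. For $\gamma\ge1$, we denote by
$\beta^*(\gamma)$ the supremum of $\beta(A)$ over all spaces $V$ as above with T-monotone inner
product and all operators $A$ on them with $C_b/C_a\le\gamma$.
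\end{definition}

\subsection{Examples}\label{sec:examples}
The usual inner products of $H^1_0(\Omega)$, $H^1(\Omega)$ and $H^s(\Omega)$, $0<s<1$, are
T-monotone. On $H_0^1(\Omega)$ we always use the norm $\norm{\nabla v}{L^2}$.
\begin{enumerate}
\item Let $V=H^1(0,1)$ and suppose that $A1\ge0$. The constant $\norm{\psi}{L^\infty}$ is a
supersolution above $\psi$, so $R\psi\le\norm{\psi}{L^\infty}\le\sqrt{\coth1}\,\norm{\psi}{V}$. Thus
$1/\beta(A)\ge\sqrt{\tanh1}>0.87$, however large $\gamma$ is.
\item If $A$ is self-adjoint, then
$C_aC_b\norm{h}{V}^2+\norm{Ah}{V^*}^2\le(C_a+C_b)a(h,h)$ by the spectral theorem. For $h=R\psi$ we have
$a(h,h)\le\norm{Ah}{V^*}\norm{\psi}{V}$, and so $\beta(A)\le(1+\gamma)/(2\sqrt\gamma)$. Equality holds
for $Av=-(kv')'$ on $H^1_0(-1,1)$, with $k=\gamma$ for $|x|<\gamma/(1+\gamma)$ and $k=1$ elsewhere.
Indeed, for $\psi=1-|x|$ the function $h$ is concave with $k|h'|=(1+\gamma)/2$, whence
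$p(h)^2=\norm{h}{V}^2=(1+\gamma)^2\norm{\psi}{V}^2/(4\gamma)$.
\end{enumerate}

\subsection{Main results}
Our first result shows that the constant in the theorem of \cite{AHR} cannot be raised beyond
$1/\gamma$, even if the QVI is known to be uniquely solvable and differentiable in $L^2$.

\begin{theorem}\label{thm:V}
Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain, $V=H^1_0(\Omega)$, $\gamma>1$ and
$c>1/\gamma$. There exist an operator $A=-\operatorname{div}((I+B)\nabla\,\cdot\,)$ with a bounded
skew-symmetric matrix field $B$ and constants $C_a=1$, $C_b=\gamma$, an increasing map $\Phi$
satisfying \ref{A1}--\ref{A3} and \ref{L} with $C_\Phi\le c$ and $\epsilon=\infty$, and non-negative
$f,d\in L^\infty(\Omega)$ with the following properties. For each $t\ge0$ the set $\Q(f+td)$ has
exactly one element $q(t)$. The quotient $t^{-1}(q(t)-q(0))$ converges in $L^2(\Omega)$ as $t\to0^+$,
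but
\[
\limsup_{t\to0^+}\frac{\norm{q(t)-q(0)}{V}}{t}=\infty .
\]
\end{theorem}

For derivatives in $H$ one can go further, and the threshold can be found operator by operator.

\begin{theorem}\label{thm:H}
Let $f,d\in V^*$ and $u\in\Q(f)$. Suppose that $\Phi\colon V\to V$ is directionally differentiable at
$u$ and that \ref{L} holds with $C_\Phi<1/\beta(A)$.
\begin{enumerate}[label=(\arabic*)]
\item For small $t>0$ there exists $q(t)\in\Q(f+td)$ with $\onorm{q(t)-u}<\epsilon$. If $d\ge0$, the
smallest solution above $u$ is such an element. There is an $\alpha\in H$ such that, for every such
choice of $q(t)$,
\[
\frac{q(t)-u}{t}\to\alpha\quad\text{in the order norm, and hence in $H$, as $t\to0^+$.}
\]
If $\epsilon=\infty$, then $\Q(g)$ is a singleton for every $g\in V^*$.
\item If $\Phi'(u)$ is completely continuous, then $\alpha$ belongs to $V$ and solves \eqref{eq:lin}.
\item If $\Phi$ is Lipschitz, with any constant, from an $H$-neighbourhood of $u$ into $V$, then the
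convergence takes place in $V$ and $\alpha$ solves \eqref{eq:lin}.
\end{enumerate}
\end{theorem}

Part (3) applies, for instance, when $\Phi$ is the inverse of a second-order elliptic operator, the
prototype in \cite{AHR}.

\begin{theorem}\label{thm:jump}
Let $A$ be given, suppose that $\dim V=\infty$ or $\beta(A)>1$, and let $c>1/\beta(A)$. There exist
$f\in V^*_+$, $d,\Phi_0,\psi\in V_+$ and $\mu\in H_+$ with $\norm{\mu}{V^*}\norm{\psi}{V}<c$ such that,
for $\Phi(v):=\Phi_0+(\mu,v)_H\,\psi$, we have $0\in\Q(f)$ and
\[
(\mu,q)_H>1\qquad\text{for all $t\in(0,1]$ and all $q\in\Q(f+td)$.}
\]
\end{theorem}

This affine map satisfies \ref{A1}--\ref{A3} and all hypotheses of Theorem \ref{thm:H} except for the
size of $C_\Phi$, yet no choice of perturbed solutions even converges to $u=0$. Together with the
second example in \S\ref{sec:examples}, this shows that the order gives no uniform improvement of
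\eqref{eq:known} for self-adjoint operators. For general operators it does. Define
\begin{equation}\label{eq:J}
J:=\int_0^\infty\Big(1-\frac{s^2}{\sqrt{1+s^4}}\Big)\dd s
=\int_0^\infty\Big(1-\frac{1}{\sqrt{1+s^4}}\Big)\frac{\mathrm ds}{s^2}
=\frac{\Gamma(3/4)^2}{\sqrt\pi}\approx0.847 .
\end{equation}
The two integrals are related by $s\mapsto1/s$, and integration by parts turns the first into the
Beta integral $\int_0^\infty2s^2(1+s^4)^{-3/2}\dd s=\frac12\mathrm B(\frac34,\frac34)$.

\begin{theorem}\label{thm:beta}
\begin{enumerate}[label=(\arabic*)]
\item For all $V$ and $A$ we have $1\le\beta(A)\le\min(\gamma,\ \gamma/2+\gamma^{2/3})$.
\item The equality $\beta^*(\gamma)=\gamma$ holds if and only if $\gamma\le\sqrt2$.
\item For all $\gamma\ge1$ we have
$\beta^*(\gamma)^2\le\frac14\gamma^2+\frac34(J\gamma)^{4/3}+(J\gamma)^{2/3}+1$, and
\[
\beta^*(\gamma)=\frac\gamma2+\Big(\frac34J^{4/3}+o(1)\Big)\gamma^{1/3}\qquad\text{as }\gamma\to\infty .
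\]
The same expansion holds if the supremum is taken only over the operators $Av=-v''+2bv'+b'v$ on
$H_0^1(0,1)$ with $b\in C_c^\infty(0,1)$.
\end{enumerate}
\end{theorem}

In summary, on spaces with T-monotone inner product, the best bound on $C_\Phi$ which depends only on
$\gamma$ is $1/\gamma$ for derivatives in $V$, and
\[
\frac1{\beta^*(\gamma)}=\frac2\gamma-\frac{3J^{4/3}+o(1)}{\gamma^{5/3}}
\]
for derivatives in $H$. Passing to $L^2$, as proposed in \cite{AHR}, gains asymptotically a factor of
two and no more.

\section{Order estimates for variations in the obstacle}
For $g\in V^*$ and $\psi\in V$, let $y=S(g,\psi)$ solve the VI with upper obstacle $\psi$, that is,
$y\le\psi$, $Ay\le g$ and $\langle g-Ay,\psi-y\rangle=0$. Then \eqref{eq:QVI} reads $u=S(f,\Phi(u))$,
and $R\psi=-S(0,-\psi)$. We use the standard facts \cite[Chapter 4]{Rodrigues}
\begin{gather}
z\in V,\quad z\le\psi,\quad Az\le g\quad\Longrightarrow\quad z\le S(g,\psi),\label{eq:comp}\\
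\norm{S(g_1,\psi_1)-S(g_2,\psi_2)}{V}\le C_a^{-1}\norm{g_1-g_2}{V^*}+\gamma\norm{\psi_1-\psi_2}{V}.
\label{eq:lipS}
\end{gather}
The first follows by testing with $y+(z-y)^+$, and shows that $S$ is increasing in both arguments.
For the second, vary one argument at a time and test each VI with the other solution shifted by the
difference of the obstacles.

Since $S(g,\psi)=\psi+S(g-A\psi,0)$, Mignot's theorem \cite[Theorem 3.3]{Mignot} (see also
\cite[\S2]{AHR}) shows that $S\colon V^*\times V\to V$ is Hadamard directionally differentiable. For
$u\in\Q(f)$, its derivative $\delta=S'(d,\psi)$ at $(f,\Phi(u))$ in the direction $(d,\psi)$ is the
solution of
\begin{equation}\label{eq:mignot}
\delta\in\psi+\mathcal K^u:\quad\langle A\delta-d,\delta-v\rangle\le0\quad\forall v\in\psi+\mathcal K^u .
\end{equation}
The map $S'$ inherits the estimate \eqref{eq:lipS}.

The functional $p$ is sublinear and increasing, and $p(v)=p(v^+)$. It is lower semicontinuous on $H$
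because balls of $V$ are weakly compact. Moreover $\norm{v}{H}\le C\onorm{v}$ for $v\in H$, and
$\onorm{v}\le\kappa\norm{v}{V}$ for $v\in V$.

\begin{lemma}\label{lem:dual}
For $h\in V_+$ we have
$p(h)=\max\{\langle\mu,h\rangle:\mu\in V_+^*,\ \norm{\mu}{V^*}\le1\}$. In particular
$p(h)=\norm{h}{V}$ if $(h,\cdot)_V\in V_+^*$. Furthermore, $1\le\beta(A)\le\gamma$.
\end{lemma}
\begin{proof}
The inequality `$\ge$' is clear. Let $h\ne0$ and let $m$ be the element of least norm in $h+V_+$. Then
$(m,\cdot)_V\in V_+^*$ and $(m,m-h)_V=0$, so $\mu=(m,\cdot)_V/\norm{m}{V}$ gives equality. From
$p(Rm)\ge p(m)=\norm{m}{V}$ we get $\beta(A)\ge1$, and \eqref{eq:lipS} gives $\beta(A)\le\gamma$.
\end{proof}

\begin{lemma}\label{lem:S}
We have $\onorm{S(g,\psi_1)-S(g,\psi_2)}\le\beta(A)\onorm{\psi_1-\psi_2}$ for $g\in V^*$ and
$\psi_1,\psi_2\in V$.
\end{lemma}
\begin{proof}
Let $w\in V_+$ with $w\ge\psi_1-\psi_2$. The function $z:=S(g,\psi_1)-Rw$ satisfies $z\le\psi_2$ and
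$Az\le g$. By \eqref{eq:comp}, $S(g,\psi_1)-S(g,\psi_2)\le Rw$, and
$p(Rw)\le\beta(A)\norm{w}{V}$. Minimise over $w$, then exchange $\psi_1$ and $\psi_2$.
\end{proof}

\begin{lemma}\label{lem:Phi}
Let \ref{L} hold, and let $z\in V$ and $v\in H$ satisfy $\norm{z-u}{V}+\onorm{v-z}<\epsilon$. Then
$\onorm{\Phi(v)-\Phi(z)}\le C_\Phi\onorm{v-z}$.
\end{lemma}
\begin{proof}
Choose $w_1,w_2\in V_+$ with $-w_2\le v-z\le w_1$ and $\norm{w_i}{V}\le\onorm{v-z}$. Then
$\Phi(v)-\Phi(z)\le\Phi(z+w_1)-\Phi(z)$ and $\Phi(z)-\Phi(v)\le\Phi(z)-\Phi(z-w_2)$. Both right-hand
sides lie in $V_+$, and by \ref{L} their norms are at most $C_\Phi\onorm{v-z}$.
\end{proof}

Note that $v$ need not belong to the ball in \ref{L}. This matters below, where we have no estimate
in $V$ for the perturbed solutions.

\section{Existence for the QVI and passage to the limit}
In the first two subsections the hypotheses of Theorem \ref{thm:H} are in force. Put
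\[
T_tv:=S(f+td,\Phi(v)),\qquad\theta:=\beta(A)C_\Phi<1,\qquad
r:=\frac{\kappa\norm{d}{V^*}}{C_a(1-\theta)} .
\]
The map $T_t\colon H\to V$ is increasing, and Lemmas \ref{lem:S} and \ref{lem:Phi} give
\begin{equation}\label{eq:contr}
\onorm{T_tv-T_tz}\le\theta\onorm{v-z}\qquad\text{if }\norm{z-u}{V}+\onorm{v-z}<\epsilon .
\end{equation}
Taking $z=u=T_0u$ and using \eqref{eq:lipS}, we obtain
\begin{equation}\label{eq:ball}
\onorm{T_tv-u}\le\theta\onorm{v-u}+(1-\theta)rt\qquad\text{if }\onorm{v-u}<\epsilon .
\end{equation}

\subsection{Existence in balls of the order norm}
We use a fixed point argument of the type found in \cite{CH}.

\begin{lemma}\label{lem:ex}
If $rt<\epsilon$, the set $\mathcal B:=\{v\in H:\onorm{v-u}\le rt\}$ contains an element of
$\Q(f+td)$. If $d\ge0$, it contains the smallest solution above $u$.
\end{lemma}
\begin{proof}
The set $\mathcal B$ is closed and bounded in $H$, and $T_t(\mathcal B)\subset\mathcal B$ by
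\eqref{eq:ball}. If $v\in\mathcal B$, then the order interval $[u,u\vee v]$ lies in $\mathcal B$.

Any increasing map $T\colon\mathcal B\to\mathcal B$ with $v_0\le Tv_0$ for some $v_0\in\mathcal B$ has a
fixed point above $v_0$. Indeed, for $v_0\le v\le v'$ we have
$\norm{v'-v}{H}^2\le\norm{v'-v_0}{H}^2-\norm{v-v_0}{H}^2$. Hence a chain in
$\{v\in\mathcal B:v_0\le v\le Tv\}$ converges in $H$ to its supremum, which lies in the same set. Zorn's
lemma gives a maximal element, and this is a fixed point. The same is true with the inequalities
reversed.

Applied to $v\mapsto u\vee T_tv$ and $v_0=u$, this yields $\bar v\in\mathcal B$ with
$\bar v\ge T_t\bar v$. The reversed statement then gives a fixed point of $T_t$ in $\mathcal B$. If
$d\ge0$, then $u\le T_tu$, so there is a fixed point $v\ge u$ in $\mathcal B$, and the smallest solution
above $u$ lies in $[u,v]\subset\mathcal B$.
\end{proof}

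\subsection{Convergence of the difference quotients}
\begin{proof}[Proof of Theorem \ref{thm:H}]
(1) Existence is Lemma \ref{lem:ex}. If $\epsilon=\infty$, the lemma applies for all $t$ and $d$, and
\eqref{eq:contr} gives uniqueness.

Following \cite{AHR}, define the VI iterates $q_0(t):=u$ and $q_n(t):=T_tq_{n-1}(t)$. By \ref{L}, $\Phi$
is Hadamard directionally differentiable at $u$. The chain rule therefore shows that, for each $n$,
\begin{equation}\label{eq:alphan}
\frac{q_n(t)-u}{t}\to\alpha_n\quad\text{in }V,\qquad
\alpha_0=0,\quad\alpha_n=S'(d,\Phi'(u)(\alpha_{n-1})).
\end{equation}
Let $q(t)$ be any solution with $\onorm{q(t)-u}<\epsilon$. By \eqref{eq:ball},
$\onorm{q(t)-u}\le rt$. Apply \eqref{eq:contr} with $v=q(t)$ and $z=q_{n-1}(t)$. By induction there are
$t_n>0$ such that
\begin{equation}\label{eq:qqn}
\onorm{q(t)-q_n(t)}\le\theta^nrt\qquad\text{for }0<t\le t_n .
\end{equation}
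Consequently
\[
\limsup_{t\to0^+}\onorm{t^{-1}(q(t)-u)-\alpha_n}\le\theta^nr .
\]
It follows that $\onorm{\alpha_n-\alpha_k}\le(\theta^n+\theta^k)r$. So $\alpha_n$ has a limit $\alpha$ in
$H$, and $\onorm{\alpha_n-\alpha}\le\theta^nr$ by lower semicontinuity. Thus
$\limsup_{t\to0^+}\onorm{t^{-1}(q(t)-u)-\alpha}\le2\theta^nr$ for every $n$, which proves the claim.

(2) For each $\eta>0$ there is a $C_\eta$ with
$\norm{\Phi'(u)(v)}{V}\le\eta\norm{v}{V}+C_\eta\norm{v}{H}$ for all $v\in V$. Otherwise, by positive
homogeneity, there would be unit vectors $v_k\in V$ tending to zero in $H$, hence weakly in $V$, with
$\norm{\Phi'(u)(v_k)}{V}\ge\eta$. Taking $\eta=1/(2\gamma)$ and using \eqref{eq:alphan}, we find
$\norm{\alpha_n}{V}\le C+\frac12\norm{\alpha_{n-1}}{V}$. Hence $\alpha_n\weaklyto\alpha$ in $V$. Passing to
the limit in the recursion gives $\alpha=S'(d,\Phi'(u)(\alpha))$, which is \eqref{eq:lin}.

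(3) By \eqref{eq:lipS} and \eqref{eq:qqn}, for fixed $n$ and small $t$,
\[
\norm{q(t)-q_{n+1}(t)}{V}\le C\norm{q(t)-q_n(t)}{H}\le C'\theta^nt,
\]
with $C'$ independent of $n$. The argument of (1) can now be repeated in $V$. In particular
$\alpha_n\to\alpha$ in $V$, and we pass to the limit in the recursion by continuity.
\end{proof}

\subsection{Loss of continuity above the threshold}
\begin{proof}[Proof of Theorem \ref{thm:jump}]
We use that $H_+$ is dense in $V_+^*$, a consequence of the Hahn--Banach theorem.

\emph{Step 1.} We find $\psi\in V_+$ and $w\in V_+\setminus\{0\}$ such that $h:=R\psi$ satisfies
\begin{equation}\label{eq:step1}
c\,p(h)>\norm{\psi}{V}\qquad\text{and}\qquad a(h,w)=0 .
\end{equation}
Choose $\psi$ with the first property. If $h\ne\psi$, take $w=h-\psi$. When $\beta(A)>1$ we can ensure
$h\ne\psi$ by requiring also $p(h)>\norm{\psi}{V}$.

Suppose then that $h=\psi$ and $\dim V=\infty$. An infinite dimensional Archimedean vector lattice
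contains an infinite sequence of pairwise disjoint non-zero positive elements $w_k$
\cite[\S26]{LZ}. Approximate $A\psi\in V_+^*$ by an element of $H_+$, and set this element to zero on
$\{w_k>0\}$. For large $k$ we obtain $\nu\in H_+$, as close to $A\psi$ in $V^*$ as we wish, with
$(\nu,w_k)_H=0$. The function $A^{-1}\nu\in V_+$ is its own reduced function. As $p$ is continuous on
$V$, \eqref{eq:step1} holds for $\psi=h=A^{-1}\nu$ and $w=w_k$.

\emph{Step 2.} Put $f:=Ah$, $d:=w$, $\Phi_0:=h-\psi+w$ and $z:=S(d,w)$. Then $0\le z\le w$. Also $z\ne0$,
since otherwise complementarity would give $(w,w)_H=0$. By Lemma \ref{lem:dual} and density, there is
$\mu\in H_+$ with
\[
(\mu,h)_H=1,\qquad\norm{\mu}{V^*}\norm{\psi}{V}<c,\qquad(\mu,z)_H>0 ;
\]
for the last property, add a small multiple of $z$ to $\mu$ before normalising. Since $f\ge0$,
$\Phi_0\ge0$ and $\langle f,\Phi_0\rangle=0$, we have $0\in\Q(f)$.

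Let $0<t\le1$ and $q\in\Q(f+td)$, and suppose that $s:=(\mu,q)_H\le1$. Then $A(sh+tz)\le f+td$ and
\[
\Phi(q)-(sh+tz)=(1-s)(h-\psi)+w-tz\ge0 .
\]
By \eqref{eq:comp}, $q\ge sh+tz$. Testing with $\mu$ gives $s\ge s+t(\mu,z)_H$, a contradiction.
\end{proof}

\section{Uniform estimates on the threshold}
This section contains the proof of Theorem \ref{thm:beta}. Multiplying $A$ by a positive constant does
not change $R$, so we take $C_a=1$ and $C_b=\gamma$.

\subsection{Upper bounds}
Fix $\psi\in V_+$ with $\norm{\psi}{V}\le1$ and put $h:=R\psi$ and $\mathcal E:=a(h,h)=a(h,\psi)$. For
$s>0$ let $W_s:=h\wedge(1+s)\psi$. The next lemma says that these truncations carry all of the energy
of $h$ except for about $\gamma^2/4$.

\begin{lemma}\label{lem:cut}
If $W=\sum_i\pi_iW_{s_i}$ is a finite convex combination, then
\[
\mathcal E-\norm{W}{V}^2\le\frac{\gamma^2}{4}\Big(1+\sum_i\frac{\pi_i}{s_i}\Big).
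\]
\end{lemma}
\begin{proof}
Let $y:=h-(1+s)\psi$, so that $h=W_s+y^+$ and $(1+s)\psi=W_s+y^-$. As $0\le y^+\le h-\psi$, \eqref{eq:R}
gives $a(h,y^+)=0$. Hence $a(h,y^-)=-a(h,y)=s\mathcal E$. By T-monotonicity,
\[
s\mathcal E\le a(W_s,y^-)=s\,a(W_s,\psi)+\big(a(W_s,\psi)-a(W_s,W_s)\big).
\]
The bracket is at most $\gamma\norm{W_s}{V}-\norm{W_s}{V}^2\le\gamma^2/4$. Thus
$\mathcal E\le a(W_s,\psi)+\gamma^2/(4s)$. Average this inequality with the weights $\pi_i$ and use
$a(W,\psi)-\norm{W}{V}^2\le\gamma^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:beta}(1)]
The function $M:=h\vee(1+s)\psi=W_s+y^++y^-$ is a majorant of $h$, and
\[
a(M,M)+a(W_s,W_s)-\mathcal E-(1+s)^2a(\psi,\psi)=a(y^+,y^-)+a(y^-,y^+)\le0 .
\]
With Lemma \ref{lem:cut} and $s=\gamma^{1/3}/2$ we get
\[
p(h)^2\le\frac{\gamma^2}4+\frac{\gamma^2}{4s}+\gamma(1+s)^2
=\frac{\gamma^2}4+\frac34\gamma^{5/3}+\gamma^{4/3}+\gamma .
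\]
For $\gamma\ge8$ this is at most $(\gamma/2+\gamma^{2/3})^2$. For $\gamma\le8$ we have
$\gamma\le\gamma/2+\gamma^{2/3}$. Lemma \ref{lem:dual} gives the remaining claims.
\end{proof}

To obtain the sharp second term we spread the cut over many levels.

\begin{proposition}\label{prop:upper}
If the inner product of $V$ is T-monotone, then for every $\sigma>0$
\[
\beta(A)^2\le\frac{\gamma^2}4+(1+J\sigma)^2+\frac{J\gamma^2}{4\sigma}.
\]
\end{proposition}
\begin{proof}
\emph{Step 1.} Every element of the closed convex set
$\mathcal C:=\{\varphi\in V:\varphi\le h,\ a(h,h-\varphi)=0\}$ has reduced function $h$. If
$\varphi\in\mathcal C$, then $\varphi^+\in\mathcal C$ and $\norm{\varphi^+}{V}\le\norm{\varphi}{V}$. So the
element of least norm in $\mathcal C$ is non-negative, and we may replace $\psi$ by it. Put $w:=h-\psi$.
If $\tau\in V$ and $0\le\tau\le w$, then $\psi\pm\tau\in\mathcal C$, and minimality gives
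\begin{equation}\label{eq:orth}
(\psi,\tau)_V=0 .
\end{equation}

\emph{Step 2.} Take $0=s_0<s_1<\dots<s_k$ and split $w$ into the layers
\[
\tau_i:=(w\wedge s_{i+1}\psi)-(w\wedge s_i\psi)\quad(0\le i<k),\qquad\tau_k:=w-(w\wedge s_k\psi).
\]
Each satisfies \eqref{eq:orth}. For $i<j$, the function $(s_{i+1}-s_i)\psi-\tau_i$ is non-negative and
vanishes where $\tau_j>0$. Its inner product with $\tau_j$ is therefore non-positive, and \eqref{eq:orth}
yields $(\tau_i,\tau_j)_V\ge0$.

Let $0=\vartheta_0\le\vartheta_1\le\dots\le\vartheta_k=\pi/2$, and let $\vartheta$ be the step function equal
to $\vartheta_i$ on $[s_i,s_{i+1})$, where $s_{k+1}=\infty$. Define
\[
m:=1+\int_0^\infty(1-\sin\vartheta)\dd s,\qquad
M:=m\psi+\sum_{i=0}^k\tau_i\sin\vartheta_i,\qquad W:=\psi+\sum_{i=0}^k\tau_i\cos\vartheta_i .
\]
Since $\tau_i\le(s_{i+1}-s_i)\psi$ for $i<k$, we have $M\ge h$. Furthermore,
\[
\norm{M}{V}^2+\norm{W}{V}^2=(m^2+1)\norm{\psi}{V}^2
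+\sum_{i,j}\cos(\vartheta_i-\vartheta_j)(\tau_i,\tau_j)_V\le m^2+\norm{h}{V}^2\le m^2+\mathcal E .
\]

\emph{Step 3.} As $W_{s_i}=\psi+\tau_0+\dots+\tau_{i-1}$, the function $W$ is the convex combination of
$W_{s_1},\dots,W_{s_k}$ with weights $\pi_i=\cos\vartheta_{i-1}-\cos\vartheta_i$. These satisfy
$\sum_i\pi_i/s_i=\int_0^\infty(1-\cos\vartheta)s^{-2}\dd s$. Lemma \ref{lem:cut} now gives
\[
p(h)^2\le\norm{M}{V}^2\le\frac{\gamma^2}4+\Big(1+\int_0^\infty(1-\sin\vartheta)\dd s\Big)^2
+\frac{\gamma^2}4\int_0^\infty\frac{1-\cos\vartheta}{s^2}\dd s .
\]
Let the step functions approximate $\arctan(s^2/\sigma^2)$. By \eqref{eq:J}, the two integrals tend to
$J\sigma$ and $J/\sigma$.
\end{proof}

The choice $\sigma^3=\gamma^2/(8J)$ gives the inequality in Theorem \ref{thm:beta}(3), and hence the upper
half of the expansion.

\subsection{Asymptotically extremal operators}
On $H^1_0$ of an interval, consider for $b\in L^2$ the form
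\begin{equation}\label{eq:ab}
a(v,w)=\int v'w'+b\,(v'w-vw').
\end{equation}
It is T-monotone with $C_a=1$, and for smooth $b$ its operator is $-v''+2bv'+b'v$.

\begin{lemma}\label{lem:hardy}
If $\norm{bz}{L^2}\le\omega\norm{z'}{L^2}$ for all $z\in H_0^1$, then \eqref{eq:ab} is bounded with constant
$\sqrt{1+\omega^2}$.
\end{lemma}
\begin{proof}
For unit vectors $v,w$ put $z:=\sqrt{v^2+w^2}$. Then $(v'w-vw')^2=z^2(v'^2+w'^2-z'^2)$ a.e., so
\[
\Big|\int b\,(v'w-vw')\Big|\le\omega\norm{z'}{L^2}\big(2-\norm{z'}{L^2}^2\big)^{1/2}\le\omega .
\]
Thus $a$ is represented by the identity plus a skew-adjoint operator of norm at most $\omega$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:beta}(3)]
We prescribe the reduced function and read off $b$ from it. All asymptotics refer to a parameter
$\sigma\to\infty$.

\emph{Step 1: the operator.} Put $m:=J\sigma$, $\lambda:=4J\sigma^3$ and, for $r\ge1$,
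\[
\rho_0(r):=\frac{\lambda}{(2r-1)^2},\qquad\rho:=\sqrt{m^2+\rho_0^2},\qquad
\cos\vartheta:=\frac{\rho_0}\rho,\qquad\sin\vartheta:=\frac m\rho .
\]
Then $\tan\vartheta(r)=(r-\frac12)^2/\sigma^2$. Substituting $r=\frac12+\sigma s$ and using \eqref{eq:J}, we find
\begin{equation}\label{eq:asy}
\int_1^\infty\frac{1-\cos\vartheta}{r^2}\dd r\sim\frac J\sigma,\qquad
\int_1^\infty\rho_0(1-\cos\vartheta)\dd r\sim J^2\sigma^2,\qquad
\int_1^\infty(1-\sin\vartheta)\dd r\sim J\sigma .
\end{equation}
Let $h(x)=x$ on $[0,1]$ and $h'=\rho(h)$ for $x>1$. Define $\ell>1$ by $\int_1^\ell h'^2=\lambda$, and set
\[
E(x):=\int_x^\ell h'^2,\qquad
b:=0\ \text{ on }(0,1),\qquad b:=\frac{E}{h^2}+\frac{h'}h\ \text{ on }(1,\ell),\qquad\psi(x):=x\wedge1 .
\]
Extend $h$ and $\psi$ evenly and $b$ oddly about $\ell$, and let $V=H_0^1(0,2\ell)$. On $(1,\ell)$ we have
$h'-bh=-E/h$ and $(-E/h)'=bh'$, with $E(1)=\lambda$ and $E(\ell)=0$. Integration by parts gives
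\[
a(h,w)=(1+\lambda)\big(w(1)+w(2\ell-1)\big)\qquad\forall w\in V .
\]
Since $h\ge\psi$, with equality at $1$ and $2\ell-1$, we have $h=R\psi$. Now $\norm{\psi}{V}^2=2$, and any
majorant of $h$ in $V$ has squared norm at least $2h(\ell)^2/\ell$. Hence $\beta(A)^2\ge h(\ell)^2/\ell$.

\emph{Step 2: estimate of $\beta(A)$.} We have
\[
\frac{h(\ell)^2}\ell\ge2mh(\ell)-m^2\ell=2m-m^2+\lambda-\int_1^\ell(h'-m)^2\dd x
\ge\lambda-m^2-\int_1^\infty\frac{(\rho-m)^2}\rho\dd r .
\]
The last integrand equals $\rho_0-\rho_0(1-\cos\vartheta)-2m(1-\sin\vartheta)$, and
$\int_1^\infty\rho_0=\lambda/2$. By \eqref{eq:asy},
\begin{equation}\label{eq:lowbeta}
\beta(A)^2\ge2J\sigma^3+(2J^2+o(1))\sigma^2 .
\end{equation}

\emph{Step 3: estimate of $C_b$.} For $x\in[1,\ell]$ put $F(x):=\int_x^\ell b^2$ and write $r=h(x)$. Then
$E\le\lambda-\int_1^r\rho_0=\lambda r/(2r-1)$, that is, $E^2\le\lambda r^2\rho_0$. From the identity
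$b^2=E^2/h^4-(E/h^2)'$ and $\mathrm dx=\mathrm dr/\rho$ we obtain
\begin{equation}\label{eq:F}
\frac{E(x)}{r^2}\le F(x)\le\frac\lambda{r^2}+\lambda\int_r^\infty\frac{\cos\vartheta(s)}{s^2}\dd s .
\end{equation}
In particular, $\lambda\le F(1)\le2\lambda-(4J^2+o(1))\sigma^2$ by \eqref{eq:asy}.

Next we use $\cos\vartheta(s)\le\min(1,4\sigma^2/s^2)$ in \eqref{eq:F}, together with $x\le1+r/m$. For
$r\le\sigma$ we have $F\le2\lambda/r$, $x\le C$ and $1/\rho\le4r^2/\lambda$. For $r\ge\sigma$ we have
$F\le3\lambda\sigma/r^2$, $x\le Cr/\sigma$ and $1/\rho\le1/m$. It follows that
\[
G:=\int_1^\ell xF(x)^2\dd x\le C\lambda\sigma+C\lambda^2\sigma^{-2}=O(\lambda\sigma).
\]

Let $z\in H^1(0,\ell)$ with $z(0)=0$ and $\norm{z'}{L^2(0,\ell)}=1$, and put $\delta:=\norm{z'}{L^2(1,\ell)}$.
Then $z(1)^2\le1-\delta^2$ and $z(x)^2\le x$, so
\[
\int_0^\ell b^2z^2=F(1)z(1)^2+2\int_1^\ell Fzz'\le F(1)(1-\delta^2)+2\delta\sqrt G\le F(1)+\frac G{F(1)} .
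\]
The same estimate holds on $(\ell,2\ell)$ by symmetry. Since $G/F(1)=O(\sigma)$, Lemma \ref{lem:hardy} shows
that the norm of $A$ satisfies
\begin{equation}\label{eq:upA}
\norm{A}{\mathcal L(V,V^*)}^2\le8J\sigma^3-(4J^2+o(1))\sigma^2 .
\end{equation}

\emph{Step 4: conclusion.} Fix a small $\eta>0$. Given a large $\gamma$, define $\sigma$ by
$\gamma^2=8J\sigma^3-4(J^2-\eta)\sigma^2$. By \eqref{eq:upA} the norm of $A$ is less than $\gamma$, and by
\eqref{eq:lowbeta}
\[
\beta(A)^2\ge\frac{\gamma^2}4+(3J^2-\eta+o(1))\sigma^2,\qquad\text{where }\ 3J^2\sigma^2\sim\frac34(J\gamma)^{4/3}.
\]
Finally, approximate $b$ in $L^2$ by functions in $C_c^\infty$. The operators converge in norm, so the reduced
functions of $\psi$ converge in $V$. A dilation carries the example to $(0,1)$ without changing the constants.
As $\eta$ is arbitrary, the proof is complete.
\end{proof}

\subsection{Small condition numbers}
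\begin{proof}[Proof of Theorem \ref{thm:beta}(2)]
Let $\gamma\le\sqrt2$, $\omega:=\sqrt{\gamma^2-1}\le1$ and $s:=1/\sqrt2$. Let $X$ consist of two points, so that
$V=\mathbb R^2$, and take $(v,w)_V=w^\top Gv$ and $a(v,w)=w^\top Av$ with
\[
G=\begin{pmatrix}1&-s\\-s&1\end{pmatrix},\qquad
A=\begin{pmatrix}1&-s(1-\omega)\\-s(1+\omega)&1\end{pmatrix}.
\]
Both forms are T-monotone. Their difference is skew with norm $\omega s/\sqrt{\det G}=\omega$, so $C_a=1$ and
$C_b=\gamma$. For $\psi=(1,s)$, one checks \eqref{eq:R} with $h=(1,s(1+\omega))$. As
$Gh=((1-\omega)/2,s\omega)\ge0$, Lemma \ref{lem:dual} gives
$p(h)^2=\norm{h}{V}^2=\gamma^2/2=\gamma^2\norm{\psi}{V}^2$. Thus $\beta^*(\gamma)=\gamma$.

Conversely, suppose that $\beta^*(\gamma)=\gamma$, and identify each space with its dual by the Riesz map. There
is a sequence of spaces, operators and unit vectors $\psi\in V_+$, $\mu\in V_+^*$ along which $h=R\psi$ satisfies
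$(\mu,h)_V\to\gamma$. We omit the index. From
\[
\norm{h}{V}^2\le(Ah,h)_V=(Ah,\psi)_V\le\norm{Ah}{V}\le\gamma\norm{h}{V}
\]
we infer that $h-\gamma\mu\to0$, $(A\mu,\mu)_V\to1$ and $\norm{A\mu}{V}\to\gamma$.

The operators $A+A^*-2I$ are uniformly bounded and positive semidefinite, and their quadratic forms at $\mu$ tend
to zero. Hence $A^*\mu=2\mu-A\mu+o(1)$, and so $\norm{A^*\mu}{V}\to\gamma$. The same reasoning for
$\gamma^2I-AA^*$ gives $A^{-1}\mu=\gamma^{-2}A^*\mu+o(1)$. Since $Ah\in V_+^*$, and $A^{-1}\mu\in V_+$ by
T-monotonicity,
\[
0\le(Ah,A^{-1}\mu)_V=\gamma^{-1}(A\mu,2\mu-A\mu)_V+o(1)\to\frac{2-\gamma^2}\gamma .\qedhere
\]
\end{proof}

\section{Loss of the derivative in the energy space}
We turn to Theorem \ref{thm:V}. The obstacle map will pass the solution along a row of small cubes, damping it by
a factor $c_0\in(1/\gamma,1)$ at each step. In each cube the operator multiplies the norm of the gradient by
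almost $\gamma$. The amplitude then stays bounded while the energy grows geometrically. Longer and longer rows are
switched on as $t\to0^+$.

\subsection{Amplification of gradients}
Put $\omega:=\sqrt{\gamma^2-1}$. We call a measurable field $B$ of skew-symmetric matrices \emph{admissible} if
its operator norm is at most $\omega$ a.e. The form $a(v,w)=\int(I+B)\nabla v\cdot\nabla w$ is then T-monotone,
with $C_a=1$ and $C_b=\gamma$. Given an open set $O$, let $P\psi$ be the element of $\psi+H_0^1(O)$ with
$a(P\psi,v)=0$ for all $v\in H_0^1(O)$. Testing with truncations gives the maximum principles
\begin{equation}\label{eq:max}
\norm{P\psi}{L^\infty}\le\norm{\psi}{L^\infty},\qquad
\norm{S(g,\psi_1)-S(g,\psi_2)}{L^\infty}\le\norm{\psi_1-\psi_2}{L^\infty},
\end{equation}
and $P$ preserves non-negativity. All cubes below are open and parallel to the axes.

The next lemma rests on the classical enhancement of diffusion by a shear flow, see e.g.\ \cite{FP}.

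\begin{lemma}\label{lem:amp}
Let $\gamma'<\gamma$, let $Q$ be a cube and let $\psi\in H^1(Q)$. There are a finite union $O$ of cubes with
disjoint closures contained in $Q$ and an admissible $B$ on $O$ such that
$\norm{\nabla P\psi}{L^2(Q)}\ge\gamma'\norm{\nabla\psi}{L^2(Q)}$.
\end{lemma}
\begin{proof}
We may assume $\nabla\psi\ne0$. Given $\delta>0$, choose $O$ and a vector field $G$, constant on each cube of $O$
and zero elsewhere, with $\norm{\nabla\psi-G}{L^2(Q)}<\delta$. On each cube write $G=|G|e$ with $|e|=1$, and pick
a unit vector $e'\perp e$. With $\varsigma:=\operatorname{dist}(\cdot,\mathbb Z)$, put
\[
w_k(x):=\frac{\omega|G|}k\,\varsigma(k\,x\cdot e'),\qquad
B(x):=\omega\,\varsigma'(k\,x\cdot e')\,\big(e\,e'^\top-e'e^\top\big).
\]
Then $|G+\nabla w_k|=\gamma|G|$ and $(I+B)(G+\nabla w_k)=\gamma^2G$, which is divergence free in $O$.

For large $k$, the function $w:=w_k\wedge\operatorname{dist}(\cdot,\partial O)\in H_0^1(O)$ satisfies
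$\norm{\nabla(w-w_k)}{L^2(O)}<\delta$. Hence $|a(\psi+w,v)|\le2\gamma\delta\norm{\nabla v}{L^2}$ for
$v\in H_0^1(O)$. Taking $v=\psi+w-P\psi$ gives $\norm{\nabla v}{L^2}\le2\gamma\delta$. Therefore
$\norm{\nabla P\psi}{L^2(Q)}\ge\gamma\norm{G}{L^2}-2(1+\gamma)\delta$, which suffices for small $\delta$.
\end{proof}

\subsection{Construction of the operator and the data}
We may assume $c<1$. Fix $c_0\in(1/\gamma,c)$ and $\gamma'\in(1/c_0,\gamma)$, and put $\eta:=(c-c_0)/3$. Choose
open balls $D_0,D_1,\dots$ with pairwise disjoint closures in a compact subset of $\Omega$, shrinking to a point
outside these closures. Let $\phi_0\in C_c^\infty(\Omega)$, $0\le\phi_0\le1$, equal $1$ on all of them. Let $O_0$
be a cube compactly contained in $D_0$. For each $j\ge1$ we make the following choices inside $D_j$.

\paragraph{A damped translation.}
Let $\Omega'$ be a fixed large ball containing $\Omega$, and let $x_j$ be the centre of $D_j$. By the inequalities
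of Hardy ($N\ge3$) and Leray ($N=2$), for large $\Lambda$,
\[
\int\frac{v^2}{|x-x_j|^2\log^2(\Lambda/|x-x_j|)}\le C\int|\nabla v|^2\qquad\forall v\in H_0^1(\Omega').
\]
The function $1/(r\log(\Lambda/r))$ is not integrable at zero. So there is a smooth radial cut-off
$0\le\chi_j\le1$, equal to $1$ near $x_j$ and supported in the concentric ball of half the radius, with
$\norm{v\nabla\chi_j}{L^2}\le\eta\norm{\nabla v}{L^2}$ for all $v\in H_0^1(\Omega')$.

Pick $K_j$ with $2^{-j}(c_0\gamma')^{K_j}\ge2j$. Pick cubes $Q_{j,k}=Q_{j,0}+3kl_je_1$, $0\le k\le K_j$, of side
$l_j$ inside $\{\chi_j=1\}$, with $8l_j$ less than the radius of $D_j$. Define
\[
\tilde L_jv:=c_0\chi_j\,v(\cdot-3l_je_1),\qquad L_jv:=\tilde L_j(\varrho_j*v),
\]
where $\varrho_j\ge0$ is a standard mollifier whose radius, less than $l_j$, is fixed below. Both operators
preserve non-negativity, depend only on $v|_{D_j}$ and produce functions supported in $D_j$. Their norms are at
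most $c_0+\eta$ on $V$ and at most $c_0$ on $L^\infty$. Moreover $L_j\colon L^\infty\to V$ is compact, and for
some $C_j\ge1$
\begin{equation}\label{eq:Cj}
\norm{L_jv}{V}+\norm{L_jv}{L^\infty}\le C_j\norm{v}{L^1}.
\end{equation}
Functions vanishing near a given point are dense in $V$, as $N\ge2$. Hence
\begin{equation}\label{eq:strong}
L_jv\to0\quad\text{in $V$ as $j\to\infty$, for every $v\in V$.}
\end{equation}

\paragraph{The cascade.}
We shall choose $\phi_j\in C_c^\infty(Q_{j,0})$ with $0\le\phi_j\le1$ and $\norm{\phi_j}{V}\le2^{1-j}$. For
$1\le k\le K_j$ we shall choose $O_{j,k}\subset Q_{j,k}$ and $B$ on $O_{j,k}$ as in Lemma \ref{lem:amp}.
Elsewhere $B:=0$. We then put
\[
O:=O_0\cup\bigcup_{j,k\ge1}O_{j,k},\qquad\phi:=\sum_{j\ge0}\phi_j\in V_+\cap L^\infty .
\]
Whatever the choices, $P$ acts separately on each cube of $O$, and $P\phi=\phi$ because $\phi=1$ on $O$.

If $v$ vanishes on a half-space $\{x\cdot e_1<s\}$, then $PL_jv$ and $P\tilde L_jv$ vanish on
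$\{x\cdot e_1<s+l_j\}$ and outside $D_j$. So $PL_j$ and $P\tilde L_j$ are nilpotent, with an index bounded
independently of the mollifier. The equations
\[
\zeta_j=\phi+PL_j\zeta_j,\qquad\tilde\zeta_j=\phi+P\tilde L_j\tilde\zeta_j
\]
are thus solved by finite Neumann series, and $0\le\zeta_j\le\norm{\phi}{L^\infty}/(1-c_0)$. On $D_j$ the
solutions depend only on the choices made in $D_j$.

In the part of $D_j$ to the left of $Q_{j,0}$, the equation for $\tilde\zeta_j$ reads
$\tilde\zeta_j=1+c_0\chi_j\tilde\zeta_j(\cdot-3l_je_1)$, which does not involve the remaining choices. On
$Q_{j,0}$ it reads $\tilde\zeta_j=1+\phi_j+c_0\tilde\zeta_j(\cdot-3l_je_1)$. By the triangle inequality, either
$\phi_j=0$ or a $\phi_j$ of norm $2^{1-j}$ gives $\norm{\nabla\tilde\zeta_j}{L^2(Q_{j,0})}\ge2^{-j}$. We fix
$\phi_j$ accordingly.

On $Q_{j,k}$, $k\ge1$, we have $\tilde\zeta_j=P(1+c_0\tilde\zeta_j(\cdot-3l_je_1))$, and the argument of $P$ is
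determined by $\tilde\zeta_j$ on $Q_{j,k-1}$. We apply Lemma \ref{lem:amp} to it for $k=1,\dots,K_j$ in turn. This
gives $\norm{\nabla\tilde\zeta_j}{L^2(D_j)}\ge2^{-j}(c_0\gamma')^{K_j}\ge2j$. As the radius of the mollifier tends
to zero, $L_j\to\tilde L_j$ strongly and hence $\zeta_j\to\tilde\zeta_j$ in $V$. We fix the radius so that
\begin{equation}\label{eq:zeta}
\norm{\nabla\zeta_j}{L^2(D_j)}\ge j .
\end{equation}

\paragraph{The data.}
Set
\[
f:=\mathbf 1_{\Omega\setminus O},\qquad d:=\mathbf 1_{O_0},\qquad
\Phi_0:=\operatorname{dist}(\cdot,\mathbb R^N\setminus O),\qquad L_0v:=\eta_0\Big(\int_\Omega v\Big)\phi ,
\]
where $\eta_0>0$ is so small that
\begin{equation}\label{eq:eta0}
\eta_0\norm{v}{L^1}\norm{\phi}{Y}\le\eta\norm{v}{Y}\qquad\text{for $v\in Y$, with $Y=V$ and $Y=L^\infty$.}
\end{equation}
Let $w_0\in H_0^1(O_0)$ solve $-\Delta w_0=1$ in $O_0$. It is bounded and non-negative.

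We have $S(f,\Phi_0)=0$, with coincidence set $\Omega\setminus O$. Elements of the critical cone vanish a.e.\
outside $O$. As each cube of $O$ has positive distance from the union of the others, this cone is $H_0^1(O)$. By
\eqref{eq:mignot}, the derivative of $S$ at $(f,\Phi_0)$ is
\begin{equation}\label{eq:Sprime}
S'(d,\psi)=w_0+P\psi .
\end{equation}

For $t\ge0$, the function $S(f+td,\Phi_0)$ lies between $0$ and $\Phi_0$, hence in $H^1_0(O)$. Comparison in $O$
shows that it is at most $tw_0$. Now let $\Psi\colon L^\infty\to V\cap L^\infty$ be $c$-Lipschitz in the
$L^\infty$ norm, with $\Psi(0)=\Phi_0$. By \eqref{eq:max} and Banach's theorem,
\begin{equation}\label{eq:banach}
y=S(f+td,\Psi(y))\ \text{ has a unique bounded solution, and }\
\norm{y}{L^\infty}\le\frac{t\norm{w_0}{L^\infty}}{1-c}.
\end{equation}

\begin{lemma}\label{lem:yj}
Let $y_j(t)$ be the solution in \eqref{eq:banach} for $\Psi=\Phi_0+L_0+L_j$. Then $y_j(t)/t$ has a limit
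$\alpha^j\ne0$ in $V$ as $t\to0^+$, and $\norm{\alpha^j}{V}\to\infty$ as $j\to\infty$.
\end{lemma}
\begin{proof}
The quotients $y_j(t)/t$ are bounded in $L^\infty$, so their images under $L_0+L_j$ are relatively compact in $V$.
By Hadamard differentiability and \eqref{eq:Sprime}, every sequence $t\to0^+$ has a subsequence along which
$y_j(t)/t$ converges in $V$ to a bounded solution of $\alpha=w_0+P(L_0+L_j)\alpha$. By \eqref{eq:max} there is only
one such solution. Since $L_jw_0=0$ and $P\phi=\phi$, it is
\[
\alpha^j=w_0+s_j\zeta_j,\qquad s_j=\frac{\eta_0\int w_0}{1-\eta_0\int\zeta_j}\ge\eta_0\int w_0>0 .
\]
Here $0\le\eta_0\int\zeta_j\le\eta/(1-c_0)<1$ by \eqref{eq:eta0}. As $w_0=0$ on $D_j$, \eqref{eq:zeta} gives
$\norm{\alpha^j}{V}\ge js_j$.
\end{proof}

\subsection{The obstacle map and conclusion}
We choose $t_j\in(0,1/j)$ and $\theta_j\in C_c^\infty(0,\infty)$, $0\le\theta_j\le1$, for $j=1,2,\dots$ in turn.
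We require that the support of $\theta_j$ lie to the left of $1/(jC_j)$ and of the previous supports, and that
\begin{equation}\label{eq:theta}
C_j|r\theta_j'(r)|\le\eta_0\min(1,\norm{\phi}{V}),\qquad
\theta_j(\norm{y_j(t_j)}{L^1})=1,\qquad
\frac{\norm{y_j(t_j)}{V}}{t_j}\ge\frac{\norm{\alpha^j}{V}}2 .
\end{equation}
This is possible with $t_j$ small and $\theta_j$ a slowly varying function of $\log r$, because
$0<\norm{y_j(t)}{L^1}\to0$ as $t\to0^+$. Define
\[
\Phi(v):=\Phi_0+L_0v+\sum_{j\ge1}\theta_j(\norm{v}{L^1})\,L_jv .
\]
For each $v$, at most one term of the sum is non-zero.

\begin{lemma}\label{lem:hyp}
The map $\Phi\colon H\to V\cap L^\infty$ is increasing and satisfies \ref{A1}--\ref{A3}. It is $c$-Lipschitz from
$V$ to $V$ and from $L^\infty$ to $L^\infty$.
\end{lemma}
\begin{proof}
By \eqref{eq:Cj}, $\Phi\colon L^1\to V\cap L^\infty$ is locally Lipschitz away from $0$. It is continuous at $0$,
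since the $j$th term of the sum has norm at most $1/j$ and vanishes near $0$. Rellich's theorem gives \ref{A2}.

Let $v\ne0$, and let $n_v(z)$ be the directional derivative of the $L^1$ norm at $v$ in the direction $z$, so that
$|n_v(z)|\le\norm{z}{L^1}$. For a suitable $j$,
\[
\Phi'(v)(z)=L_0z+\theta_j(\norm{v}{L^1})L_jz+e,\qquad e:=\theta_j'(\norm{v}{L^1})\,n_v(z)\,L_jv .
\]
By \eqref{eq:Cj} and \eqref{eq:theta}, and since $\phi\ge1$ on $D_j$,
\[
|e|\le\eta_0\norm{z}{L^1}\,\phi\quad\text{a.e.},\qquad\norm{e}{V}\le\eta_0\norm{z}{L^1}\norm{\phi}{V}.
\]
If $z\ge0$, then $|e|\le L_0z$ and so $\Phi'(v)(z)\ge0$. For general $z$, \eqref{eq:eta0} gives
$\norm{\Phi'(v)(z)}{Y}\le(c_0+3\eta)\norm{z}{Y}=c\norm{z}{Y}$ for $Y=V$ and $Y=L^\infty$. Integrating along
segments, which meet $0$ at most once, we obtain monotonicity and both Lipschitz bounds.

At the origin, \eqref{eq:strong} shows that $\Phi'(0)=L_0$. Being Lipschitz and directionally differentiable,
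$\Phi$ satisfies \ref{A1}. Each $\Phi'(v)$ is continuous from $L^1$ to $V$, which gives \ref{A3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:V}]
Every element of $\Q(f+td)$ is bounded by \eqref{eq:max}, because $\Phi$ takes values in $L^\infty$. By
\eqref{eq:banach} and Lemma \ref{lem:hyp} there is exactly one element $q(t)$, with $q(0)=0$ and
$\norm{q(t)}{L^\infty}\le Ct$. By \eqref{eq:theta}, $\Phi$ agrees with $\Phi_0+L_0+L_j$ at $y_j(t_j)$. Thus
$q(t_j)=y_j(t_j)$, and Lemma \ref{lem:yj} yields $\norm{q(t_j)}{V}/t_j\to\infty$.

It remains to prove convergence in $L^2$. We have
$|\Phi(q(t))-\Phi_0-L_0q(t)|\le Ct\,\mathbf 1_{D_{j(t)}}$ for indices $j(t)$ which tend to infinity as
$t\to0^+$. Points have zero capacity, so $p(\mathbf 1_{D_j})\to0$. Lemma \ref{lem:S} gives
\[
q(t)=S\big(f+td,\Phi_0+L_0q(t)\big)+o(t)\qquad\text{in }L^2(\Omega).
\]
Since $L_0$ has rank one, every sequence $t\to0^+$ has a subsequence along which $L_0q(t)/t$ converges in $V$.
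Along it, by \eqref{eq:Sprime}, $q(t)/t$ converges in $L^2(\Omega)$ to a bounded solution of
$\alpha=w_0+L_0\alpha$. This solution is unique by \eqref{eq:eta0}, so the whole family converges.
\end{proof}

\begin{remark}
In this example the derivatives $\alpha_n$ of the VI iterates converge in $V$, and their limit is the
$L^2$-derivative and solves \eqref{eq:lin}. What fails in the scheme of \cite{AHR} is only the last step, the
exchange of the limits in $n$ and $t$ in the norm of $V$.
\end{remark}

\section{Further work}
We have not decided the borderline cases $C_\Phi=1/\beta(A)$ and, for derivatives in $V$, $C_\Phi=1/\gamma$.
Theorem \ref{thm:V} uses a specially built operator with discontinuous coefficients, and the threshold in $V$ for a
prescribed operator remains to be found when $\Phi$ is not Lipschitz on $H$. We also do not know the exact value of
$\beta^*(\gamma)$ for $\gamma>\sqrt2$, nor whether the exponent $2/3$ in Theorem \ref{thm:beta}(1) is optimal for
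general inner products. Finally, the extremal operators in Theorem \ref{thm:beta}(3) have a zeroth-order
coefficient which changes sign, and it would be interesting to determine the asymptotics when this coefficient is
required to be non-negative.

\end{document}
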